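# Sharp rates and adaptive exploration noise for learning mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delarue and Vasileiadis proved that a common noise of intensity $\varepsilon$ makes a tilted fictitious play converge in linear-quadratic mean field games with no monotone or potential structure. Their error after $n$ rounds is $\varpi^{-n}\exp(C/\varepsilon^2)$, with $1<\varpi\le\sqrt2$. This gives exploitability $O(n^{-1/2})$ in the game without common noise. We show that increasing learning parameters bring the error down to the order $\min\{1,(C/(n\varepsilon^2))^n\}$, and that no choice of parameters does better. In particular, order $\varepsilon^{-2}$ rounds are necessary. We then get around this obstruction by letting the learner tune the intensity of the noise, which gives exploitability $O(d^2n^{-2}\log^4n)$. The same method gives $O(n^{-\lambda})$, for every $\lambda<2$, in second-order games on the torus with arbitrary smooth couplings.

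## 1. Introduction

### 1.1. General context

A learning procedure for a mean field game (MFG) alternates two steps: a player computes a best response to an environment, and the environment is updated. Convergence usually requires a potential or monotone game. Delarue and Vasileiadis [5] removed this requirement for a linear-quadratic model by using a common noise for exploration.

Their work raises two questions. The first is whether the factor $\exp(C/\varepsilon^2)$ in their estimate is needed [5, §2.1.3]. The second is whether the approach extends beyond linear-quadratic games [5, §1.4]. We determine the optimal rate of their scheme, and then give a faster scheme that applies to a wider class of games.

### 1.2. The model

A representative player has state and cost

$$dX_t=\alpha_t\,dt+\sigma\,dB_t+\varepsilon\,dW_t,\qquad X_t\in\mathbb R^d,\tag{1.1}$$

$$J(\alpha;m)=\tfrac12\,\mathbb E\Big[|RX_T+g(m_T)|^2+\int_0^T\big(|QX_t+f(m_t)|^2+|\alpha_t|^2\big)dt\Big].\tag{1.2}$$

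The initial state $X_0$ and the Brownian motions $B,W$ are independent. An environment $m$ is an equilibrium if the optimal state satisfies $m_t=\mathbb E[X_t\mid W]$. Best responses have the form $\alpha_t=-\eta_tX_t-h_t$, where

$$\dot\eta_t=\eta_t^2-Q^\dagger Q,\qquad \eta_T=R^\dagger R.$$

Only the intercept $h$ depends on the environment.

### 1.3. Tilted fictitious play

In the scheme of [5], each best response is computed under a Girsanov tilt determined by the previous intercept. The environment is an average of past mean states, with weights set by a parameter $\varpi$. For $\varpi\in(1,\sqrt2]$, Theorem 2.4 of [5] bounds the uniform error by $\varpi^{-n}\exp(C/\varepsilon^2)$.

We allow a different parameter $\varpi_n\ge1$ in each round. With $\varpi_n=n$, the error after $n+1$ rounds is at most

$$C\min\Big\{1,\Big(\frac{C}{n\varepsilon^2}\Big)^n\Big\}$$

(Theorem 2.2). For one fixed game in dimension one, a lower bound of the same form holds for every sequence $(\varpi_n)$ (Theorem 2.3).

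### 1.4. Exploration

When the noise serves only to explore, nothing forces its intensity to be constant. We decrease it, separately at each date and after each history, until it is comparable to the conditional standard deviation of the next intercept.

The intercept is a bounded martingale up to a bounded drift. Its conditional variances therefore have a bounded sum in expectation, whatever the number $p$ of dates. The accumulated noise then has size $1/p$, and we show that tuning it takes $O(p\log^2p)$ rounds (Theorem 2.6). With constant intensity, a noise of size $1/p$ can require order $p^2$ rounds.

### 1.5. Exploitation

Set $\varepsilon=0$ in (1.1), and keep $W$ as a public signal that every player observes. For a control $\alpha$ with state $X$, define

$$\operatorname{Expl}(\alpha)=J(\alpha;\hat m)-\inf_\beta J(\beta;\hat m),\qquad \hat m_t=\mathbb E[X_t\mid W].\tag{1.3}$$

As in [5], the equilibria obtained are randomized and costs are averaged over the signal. In [5] the environment still contains the exploration noise. In (1.3) it is the mean that the strategy generates once exploration is switched off.

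| Scheme | Exploitability after $n$ rounds |
|---|---|
| [5, Theorem 2.27], best choice of $\varepsilon$ | $O(n^{-1/2})$ |
| Constant intensity, Remark 2.10 | $O(d/n)$ |
| Adaptive intensity, Theorem 2.9 | $O(d^2n^{-2}\log^4n)$ |
| Adaptive intensity, smooth games on the torus, Theorem 3.1 | $O(n^{-\lambda})$ for every $\lambda<2$ |

Like [5], we count rounds and treat best responses and expectations as exact. We make no claim about sample complexity, or about optimality of the exponent $2$.

### 1.6. Comparison with existing works

The tilt, and the telescoping identity behind (2.3), are due to Delarue and Vasileiadis [5]. For fictitious play with common noise, Perrin et al. [12] treat monotone games and Meynard [10] treats potential games. Without such structure, Muller et al. [11] and Campi et al. [3] study the learning of coarse correlated equilibria, in which a deviating player does not see the recommendation. Here she sees the same signals as everyone else.

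Factorial bounds for Picard iterations are classical. Hutzenthaler et al. [7] prove upper and lower bounds for Lipschitz backward SDEs, and Andersson et al. [1] obtain super-exponential convergence of fictitious play in a class of finite-player games. The point of Theorems 2.2 and 2.3 is the sharp joint dependence on $n$ and $\varepsilon$.

The adaptive scheme borrows three ideas. Adding diffusion only where the solution is steep is the artificial viscosity of von Neumann and Richtmyer [13]. Asking for a fixed point only in expectation is the relaxation used by Zhang et al. [14]. Cooling by a factor $1-c/\sqrt D$ in dimension $D$, with successive densities compared in $L^2$, comes from simulated annealing as in Lovász and Vempala [9].

### 1.7. Assumption, notation and organization

We keep the assumptions of [5]: $f,g$ are bounded and Lipschitz, $\sigma\ge0$, and $X_0\in L^2$. Controls are square-integrable and progressively measurable for the filtration of $(X_0,B,W)$. Matrices carry the operator norm.

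Put $F=Q^\dagger f$ and $G=R^\dagger g$. Fix positive constants

$$M\ge\|G\|_\infty+T\|F\|_\infty,\qquad L\ge\operatorname{Lip}G+T\operatorname{Lip}F.$$

Let $\partial_s\Phi(s,t)=-\eta_s\Phi(s,t)$ with $\Phi(t,t)=I_d$. Since $\eta$ is symmetric and non-negative, $\|\Phi(s,t)\|\le1$ for $s\ge t$. For a path $m$, set

$$\Psi_t(m)=\Phi(T,t)^\dagger G(m_T)+\int_t^T\Phi(s,t)^\dagger F(m_s)\,ds.$$

Then $|\Psi_t|\le M$ and $\partial_t\Psi_t(m)=\eta_t\Psi_t(m)-F(m_t)$. For random paths and $q\in\{2,\infty\}$,

$$\|\Psi_t(m)-\Psi_t(m')\|_{L^q}\le L\sup_s\|m_s-m'_s\|_{L^q}.\tag{1.4}$$

Subsection 2.1 treats constant intensity. Subsection 2.2 constructs the adaptive scheme, and Subsection 2.3 bounds its exploitability. Section 3 treats games on the torus.

## 2. Theoretical results

### 2.1. Tilted fictitious play with constant intensity

Fix $\varepsilon\in(0,1]$. For a bounded $\mathbb F^W$-progressive process $H$, let $\mathbb P^H$ be the Girsanov measure under which $W^H=W+\varepsilon^{-1}\int_0^\cdot H_s\,ds$ is a Brownian motion. Let

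$$dm_t=-\eta_tm_t\,dt+\varepsilon\,dW_t,\qquad m_0=\mathbb EX_0.$$

We use the following known result; see [5, §1.2, §2.1.2 and Lemma 2.8], which rely on [4]. The system

$$\partial_t\theta+\tfrac{\varepsilon^2}2\Delta\theta-\nabla\theta\,(\eta_tx+\theta)+F-\eta_t\theta=0,\qquad\theta(T,\cdot)=G,\tag{2.1}$$

has a bounded continuous solution, which is $C^{1,2}$ for $t<T$ and has bounded gradient. With $h_t=\theta(t,m_t)$, the pair $(m,h)$ under $\mathbb P^h$ is the unique equilibrium together with its intercept.

#### 2.1.1. Construction of the learning sequence

The lemmas of this subsection are proved in §2.1.6.

**Lemma 2.1.** *Let $\tilde m$ be a continuous $\sigma(W)$-measurable environment and let $z_t=\mathbb E[\Psi_t(\tilde m)\mid\mathcal F_t^W]$. For every initial state and all noise intensities, including zero,*

$$J(\alpha;\tilde m)-\inf_\beta J(\beta;\tilde m)=\tfrac12\,\mathbb E\int_0^T|\alpha_t+\eta_tX_t+z_t|^2dt.$$

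*The same holds with $(\mathbb P,W)$ replaced by $(\mathbb P^H,W^H)$, the filtration being unchanged.*

Choose numbers $\varpi_n\ge1$, and put $\Pi_0=1$ and $\Pi_n=\varpi_1\cdots\varpi_n$. Start from $H^0=0$ and $\bar m^0\equiv\mathbb EX_0$. Write $\mathbb P^n,W^n$ for $\mathbb P^{H^n},W^{H^n}$. Round $n\ge1$ has two steps.

**Best action.** Under $\mathbb P^{n-1}$, minimize the cost in the environment $\bar m^{n-1}$, with initial state $\varpi_nX_0$, control $\varpi_n\alpha$ and common noise $\varpi_n\varepsilon W^{n-1}$. Call the optimal state $\varpi_nX^n$. By Lemma 2.1, $\alpha=-\eta X^n-H^n/\varpi_n$, where

$$H^n_t=\mathbb E^{n-1}\big[\Psi_t(\bar m^{n-1})\mid\mathcal F^W_t\big].\tag{2.2}$$

**Update.** Set $m^n_t=\mathbb E[X_t^n\mid W]$ and

$$\bar m^n=\sum_{k=1}^n\Pi_{k-1}^{-1}m^k\Big/\sum_{k=1}^n\Pi_{k-1}^{-1}.$$

For constant $\varpi_n=\varpi>1$ this is the geometric scheme of [5], whose intercept is $H^n/\varpi$. For $\varpi_n=1$ it is their harmonic scheme.

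We have $dm^k=-(\eta m^k+H^k/\varpi_k-H^{k-1})\,dt+\varepsilon\,dW$. The intercepts telescope in the weighted sum, so for $n\ge1$,

$$\bar m^n_t=m_t-w_n\int_0^t\Phi(t,s)H^n_s\,ds,\qquad 0<w_n=\frac{\Pi_n^{-1}}{\sum_{k=0}^{n-1}\Pi_k^{-1}}\le\frac1{\Pi_n}.\tag{2.3}$$

#### 2.1.2. Main statements

Let $\operatorname{err}_n=\|\bar m^n-m\|_\infty+\|H^n-h\|_\infty$, where the norms are essential suprema over $[0,T]\times\Omega$.

**Theorem 2.2.** *Put $C_0=M(2+T+LT)$ and $\Lambda=T(8M^2\varepsilon^{-2}+2L)$. For every sequence $(\varpi_n)$ and every $n\ge0$,*

$$\operatorname{err}_{n+1}\le C_0\sum_{j=0}^n\frac{\Lambda^j}{j!\,\Pi_{n-j}}.\tag{2.4}$$

*If $\varpi_n=n$, there is $C=C(M,L,T)$ such that, for $n\ge1$,*

$$\operatorname{err}_{n+1}\le C_0\min\Big\{1,\Big(\frac C{n\varepsilon^2}\Big)^n\Big\}.\tag{2.5}$$

*Moreover, for every $1$-Lipschitz path functional $\Theta$ bounded by $1$,*

$$\big|\mathbb E^n[\Theta(\bar m^n,H^n)]-\mathbb E^h[\Theta(m,h)]\big|\le(1+\sqrt T/\varepsilon)\operatorname{err}_n.\tag{2.6}$$

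**Theorem 2.3.** *Take $d=T=R=1$, $Q=0$, $f=0$, $X_0=22$ and*

$$g(x)=-16\big(1+\chi(x-21)\big),\qquad\chi(y)=\max(-1,\min(y,1)).$$

*There are $c,\varepsilon_0>0$ such that, for every sequence $(\varpi_n)$:*

1. *if $n<2/\varepsilon^2$, then $h_0-H_0^{n+1}\ge6$;*
2. *if $\varepsilon\le\varepsilon_0$ and $n\ge1$, then $\operatorname{err}_{n+1}\ge6\min\{1,(c/(n\varepsilon^2))^n\}$.*

#### 2.1.3. Discussion of the rate

For constant $\varpi$, (2.4) gives $\operatorname{err}_{n+1}\le C_0e^{\varpi\Lambda}\varpi^{-n}$. This recovers [5, Theorem 2.4] without the restriction $\varpi\le\sqrt2$.

The exponential factor cannot be removed. If $\operatorname{err}_n\le K(\varepsilon)\varpi^{-n}$ for all $n$ in the game of Theorem 2.3, then $K(\varepsilon)\ge6\varpi^{2/\varepsilon^2}$. Since $h_0$ and $H_0^{n+1}$ are deterministic, the obstruction also affects the weak error.

Finally, (2.5) is optimal among all sequences $(\varpi_n)$, jointly in $n$ and $\varepsilon$, up to the values of the constants.

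#### 2.1.4. Proof of Theorem 2.2

We need an explicit form of the gradient bound in [5, Lemma 2.8].

**Lemma 2.4.** *We have $|\theta|\le M$ and $\|\nabla\theta\|\le\kappa:=8M^2\varepsilon^{-2}+2L$.*

Under $\mathbb P^n$, $dm=-(\eta m+H^n)\,dt+\varepsilon\,dW^n$. Itô's formula and (2.1) give

$$dh=\big(\eta h-F(m)+\nabla\theta\,(h-H^n)\big)dt+\varepsilon\nabla\theta\,dW^n.$$

Solve this equation backwards and subtract (2.2):

$$h_t-H_t^{n+1}=\mathbb E^n\Big[\Psi_t(m)-\Psi_t(\bar m^n)-\int_t^T\Phi(s,t)^\dagger\nabla\theta(s,m_s)(h_s-H_s^n)\,ds\,\Big|\,\mathcal F_t^W\Big].\tag{2.7}$$

Let $e_n(t)=\|h_t-H_t^n\|_{L^\infty}\le2M$. By (1.4) and (2.3),

$$e_{n+1}(t)\le\frac{LMT}{\Pi_n}+\kappa\int_t^Te_n(s)\,ds,\qquad n\ge1.$$

By induction,

$$e_{n+1}(t)\le2M\frac{(\kappa(T-t))^n}{n!}+LMT\sum_{j=0}^{n-1}\frac{(\kappa(T-t))^j}{j!\,\Pi_{n-j}}.$$

Adding $\|\bar m^{n+1}-m\|_\infty\le MT/\Pi_n$ gives (2.4).

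If $\Pi_k=k!$, the sum in (2.4) equals $(1+\Lambda)^n/n!\le(e(1+\Lambda)/n)^n$. Also $\operatorname{err}_{n+1}\le2M+MT\le C_0$. This proves (2.5).

The relative entropy of $\mathbb P^n$ with respect to $\mathbb P^h$ is at most $T\operatorname{err}_n^2/(2\varepsilon^2)$. Pinsker's inequality then gives (2.6). ∎

#### 2.1.5. Proof of Theorem 2.3

*First Step: reduction to Burgers' equation.* Here $\eta_t=1/(2-t)$ and $\Phi(s,t)=(2-s)/(2-t)$. Introduce

$$s=\frac1{2-t}-\frac12\in[0,\tfrac12],\qquad x_s=\frac{m_t}{2-t},\qquad Y^n_s=(2-t)H^n_t,$$

and $\vartheta(s,x)=(2-t)\theta(t,(2-t)x)$. Write $\mathbb E^n_s$ for conditional expectation in the new time. Then

$$\partial_s\vartheta+\tfrac{\varepsilon^2}2\partial_x^2\vartheta-\vartheta\,\partial_x\vartheta=0,\qquad\vartheta(\tfrac12,\cdot)=g.$$

We have $x_0=11$ and $dx_s=-Y^n_s\,ds+\varepsilon\,d\tilde W^n_s$, for a $\mathbb P^n$-Brownian motion $\tilde W^n$. Moreover,

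$$Y^1=g(22)=-32,\qquad Y^{n+1}_s=\mathbb E^n_s[g(\bar m^n_1)]\in[-32,0].$$

Since $H^n\le0$, (2.3) gives $\bar m_1^n\ge x_{1/2}$ for $n\ge1$. This is the only fact about the weights that we use.

Let $\Gamma(s)=13+16s$. The next lemma says that $\vartheta$ has a viscous shock along this line.

**Lemma 2.5.** *We have $\partial_x\vartheta\le0$ and $\vartheta(s,\Gamma(s))=-16$. There are $c_0,\varepsilon_0>0$ such that $-\partial_x\vartheta(s,x)\ge c_0\varepsilon^{-2}$ whenever $\varepsilon\le\varepsilon_0$, $s\le\frac14$ and $|x-\Gamma(s)|\le2\varepsilon^2$.*

*Second Step: a barrier that moves by $\varepsilon^2/2$ per round.* Put $Z_s=x_s-10-24s$, so that $Z_0=1$. Let

$$\zeta_n=\inf\{s\le\tfrac12:Z_s\le(n-1)\varepsilon^2/2\},\qquad\inf\emptyset=\infty.$$

We claim that $Y^n_s\le-28$ for $s<\zeta_n$. This is true for $n=1$.

Suppose it holds for $n$. Before $\zeta_n$, the $\mathbb P^n$-drift of $Z$ is at least $4$. Hence $\exp(-8Z/\varepsilon^2)$, stopped at $\zeta_n$, is a supermartingale. On $\{s<\zeta_{n+1}\}$, optional stopping bounds the conditional probability of $\{\zeta_n<\infty\}$ by $e^{-4}<1/8$.

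On $\{\zeta_n=\infty\}$ we have $\bar m^n_1\ge x_{1/2}>22$, so $g(\bar m_1^n)=-32$. As $g\le0$ everywhere, $Y_s^{n+1}\le-32\cdot\frac78=-28$ for $s<\zeta_{n+1}$. This proves the claim.

If $n<2/\varepsilon^2$, then $\zeta_{n+1}>0$ and $Y_0^{n+1}\le-28$. On the other hand, $\vartheta(0,11)\ge\vartheta(0,13)=-16$. Dividing by $2$ gives assertion 1.

*Third Step: the factorial tail.* Let $\varepsilon\le\varepsilon_0$ and $\delta^n_s=\vartheta(s,x_s)-Y_s^n$. Since $g$ is non-increasing, $g(x_{1/2})\ge g(\bar m_1^n)$. In the new variables, (2.7) therefore gives

$$\delta_s^{n+1}\ge\mathbb E_s^n\int_s^{1/2}|\partial_x\vartheta(r,x_r)|\,\delta^n_r\,dr.\tag{2.8}$$

As $\delta^1=\vartheta+32\ge0$, every $\delta^n$ is non-negative. For $s\le\frac14$, define

$$y_s=1+\frac{x_s-\Gamma(s)}{\varepsilon^2},\qquad\varphi(y)=(1-y^2)_+^3,\qquad S_s=e^{-300(1/4-s)/\varepsilon^2}\varphi(y_s).$$

The function $\varphi$ is $C^2$. With $q=(1-y^2)_+$,

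$$\tfrac12\varphi''-16|\varphi'|+300\varphi\ge q(12-111q+300q^2)\ge0.$$

Since $|Y^n+16|\le16$, Itô's formula shows that $S$ is a submartingale under every $\mathbb P^n$.

Also $0\le S\le1$, and $S_s=0$ unless $\Gamma(s)-2\varepsilon^2<x_s<\Gamma(s)$. Lemma 2.5 thus gives $\delta^1_s\ge16S_s$ and $|\partial_x\vartheta(s,x_s)|S_s\ge c_0\varepsilon^{-2}S_s$. Induction in (2.8) yields

$$\delta_s^{n+1}\ge16\,\frac{\big(c_0\varepsilon^{-2}(1/4-s)\big)^n}{n!}\,S_s,\qquad s\le\tfrac14.$$

Take $s=\frac18$. The law of $x_{1/8}$ has full support and $2-t\le2$, so

$$\operatorname{err}_{n+1}\ge8e^{-38/\varepsilon^2}\Big(\frac{c_0}{8n\varepsilon^2}\Big)^n.$$

For $n\ge2/\varepsilon^2$ we have $e^{-38/\varepsilon^2}\ge e^{-19n}$, which gives assertion 2 with $c=c_0e^{-19}/8$. Assertion 1 covers the smaller values of $n$. ∎

#### 2.1.6. Proof of the auxiliary statements

*Proof of Lemma 2.1.* The process

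$$z_t-\int_0^t\big(\eta_sz_s-\mathbb E[F(\tilde m_s)\mid\mathcal F^W_s]\big)ds$$

is a bounded martingale, and $z_T=G(\tilde m_T)$. Apply Itô's formula to $\frac12X_t\cdot\eta_tX_t+z_t\cdot X_t$, add the running cost, and take expectations. By the Riccati equation, the terms that depend on $\alpha$ combine into $\frac12|\alpha+\eta X+z|^2$. The covariation terms do not depend on $\alpha$. The feedback $-\eta X-z$ is admissible and cancels the square. The computation under $\mathbb P^H$ is identical. ∎

*Proof of Lemma 2.4.* By Itô's formula, $\theta(t,x)$ is the expectation of $\Psi_t$ along the diffusion with drift $-\eta x-\theta$ started from $(t,x)$. Hence $|\theta|\le M$.

Let $P_{t,r}$ be the transition operators of the Ornstein–Uhlenbeck process $m$ under $\mathbb P$. Since $\|\Phi\|\le1$,

$$\operatorname{Lip}(P_{t,r}\phi)\le\operatorname{Lip}\phi,\qquad\operatorname{Lip}(P_{t,r}\phi)\le\frac{\|\phi\|_\infty}{\varepsilon\sqrt{r-t}}.$$

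The second bound follows from Gaussian integration by parts: the derivative in a unit direction $e$ has weight $\frac1{\varepsilon(r-t)}\int_t^r\Phi(u,t)e\cdot dW_u$.

Take $s=\min(T,t+\varepsilon^2/(16M^2))$ in Duhamel's formula

$$\theta(t)=\Phi(s,t)^\dagger P_{t,s}\theta(s)+\int_t^s\Phi(r,t)^\dagger P_{t,r}\big[F-\nabla\theta(r)\,\theta(r)\big]dr.$$

Let $\kappa_*=\sup\|\nabla\theta\|<\infty$. The first term has Lipschitz constant at most $4M^2/\varepsilon^2$ if $s<T$, and at most $\operatorname{Lip}G$ if $s=T$. The integral has Lipschitz constant at most

$$T\operatorname{Lip}F+2M\kappa_*\sqrt{s-t}/\varepsilon\le T\operatorname{Lip}F+\kappa_*/2.$$

Thus $\kappa_*\le4M^2\varepsilon^{-2}+L+\kappa_*/2$. ∎

*Proof of Lemma 2.5.* Let $\Xi(q)=16\int_0^q\chi$, which is even and convex. Put $\tau=\frac12-s$ and $y=x-\Gamma(s)$. The Hopf–Cole formula reads

$$\vartheta(s,x)=-16-\varepsilon^2\partial_y\log\psi(\tau,y),\qquad\psi(\tau,y)=\mathbb E\,e^{\Xi(y+\varepsilon W_\tau)/\varepsilon^2}.$$

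The function $\psi(\tau,\cdot)$ is even, and it is log-convex by Hölder's inequality. This gives the first two claims.

Let $\nu$ be the even probability measure with density proportional to $\exp\big((\Xi(q)-q^2/(2\tau))/\varepsilon^2\big)$. Let $\nu_\beta\propto e^{\beta q}\nu$, where $\beta=y/(\varepsilon^2\tau)$. Differentiation gives

$$-\partial_x\vartheta=\frac{\operatorname{Var}_{\nu_\beta}(q)}{\varepsilon^2\tau^2}-\frac1\tau.$$

In the stated region, $\tau\in[\frac14,\frac12]$ and $|\beta|\le8$. Under $\nu_\beta$, the conditional variance of $q$ given $|q|$ is $q^2/\cosh^2(\beta q)$. Hence

$$\operatorname{Var}_{\nu_\beta}(q)\ge\frac{\int q^2(\cosh8q)^{-1}\,d\nu}{\int\cosh8q\,d\nu}.$$

Under $\nu$, the density of $|q|$ is increasing on $[0,1]$. On $[1,\infty)$ it is proportional to $e^{-(q-16\tau)^2/(2\tau\varepsilon^2)}$, with $16\tau\in[4,8]$. The last ratio is therefore bounded below by a positive constant, uniformly in $\tau$ and $\varepsilon\le1$. Since $1/\tau\le4$, the claim follows for small $\varepsilon$. ∎

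### 2.2. Exploration noise with adaptive intensity

#### 2.2.1. Presentation of the scheme

We describe the scheme abstractly, since it is used again in Section 3. Let $V$ be a Euclidean space of dimension $D$, and write $\gamma_{b,a}=\mathcal N(b,a^2I)$. Fix $p\ge2$, the dates $t_\ell=\ell T/p$, and a filtration $(\mathcal G_t)$. For $0\le\ell<p$, let $\xi_\ell$ be a standard Gaussian vector in $V$ that is independent of $\mathcal G_{t_\ell}$ and $\mathcal G_{t_{\ell+1}}$-measurable.

A *plan* assigns three quantities, in a Borel way, to every date $\ell<p$ and every history $(v_0,\dots,v_{\ell-1})\in V^\ell$: a centre $b_\ell$ with $|b_\ell|\le M$, an amplitude $a_\ell\in(0,2M]$, and a tolerance $r_\ell\in(0,M]$. It generates the trial actions

$$v_\ell=b_\ell+a_\ell\xi_\ell,\qquad v(t)=v_\ell\quad\text{for }t\in(t_\ell,t_{\ell+1}].$$

The game returns a *response* to each plan. This is a measurable, adapted, $V$-valued process $z$. We assume two properties, with constants $M,A$ independent of the plan.

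**(A1)** $|z_t|\le M$ and $|\mathbb E[z_t\mid\mathcal G_s]-z_s|\le A(t-s)$ for $s\le t$.

**(A2)** $z_{t_{\ell+1}}=y_\ell(v_0,\dots,v_\ell)$, where $y_\ell$ is Borel, is bounded by $M$, and depends only on the plan at dates greater than $\ell$.

Initially $(b,a,r)=(0,2M,M)$ everywhere. Each round computes one response. At every date and history, the learner then reads off the conditional mean and variance of $z_{t_{\ell+1}}$:

$$\bar y=\int y_\ell\,d\gamma_{b,a},\qquad\varsigma^2=\int|y_\ell-\bar y|^2\,d\gamma_{b,a}.$$

The integrals act on the last variable. With $\rho=(1-\frac1{2\sqrt D})^{1/2}$, she applies the first of the following rules whose condition holds.

1. **Restart.** If $|\bar y-b|>r$, replace $(b,a,r)$ by $(0,2M,M)$.
2. **Cool.** If $a>\max(8\varsigma,M/p)$, replace it by $(\bar y,\rho a,\rho a/2)$.
3. **Recentre.** If $r>M/p$, replace it by $(\bar y,a,r/2)$.
4. **Rest.** Otherwise, leave it unchanged.

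The update uses no information on the game other than $M$ and these two moments. All plans give equivalent laws to $(v_0,\dots,v_{p-1})$. Each update is thus a tilt, as in [5], but it changes variances as well as means.

#### 2.2.2. Analysis of the convergence

Set

$$K=\big(1+\lceil4\sqrt D\log(2p)\rceil\big)\big(1+\lceil\log_2p\rceil\big).$$

**Theorem 2.6.** *Assume (A1) and (A2). From round $2Kp$ onwards, the plan is at rest at every date and history. Its trial actions and its response satisfy*

$$\sup_{t\le T}\,\mathbb E\Big|\int_0^t\big(v(s)-z_s\big)ds\Big|^2\le\frac{CD}{p^2},\qquad C=C(M,A,T).\tag{2.9}$$

No regularity of $y_\ell$ is assumed. The proof rests on the following lemma, proved in §2.2.3.

**Lemma 2.7.** *Apply the four rules repeatedly with a fixed Borel function $y:V\to V$ bounded by $M$, starting from any admissible triple. Then rule 4 applies in round $2K$ and in all later rounds.*

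*Proof of Theorem 2.6. First Step.* By (A2), $y_{p-1}$ does not depend on the plan. By Lemma 2.7, date $p-1$ is at rest from round $2K$ onwards, for every history. From then on $y_{p-2}$ is fixed, and the lemma applies to date $p-2$. Backward induction proves the first claim.

At rest, none of the first three conditions holds. Hence

$$|b_\ell-\bar y_\ell|\le M/p,\qquad a_\ell\le\max(8\varsigma_\ell,M/p),\qquad\bar y_\ell=\mathbb E[z_{t_{\ell+1}}\mid\mathcal G_{t_\ell}].\tag{2.10}$$

*Second Step.* Put $q(t)=\mathbb E|z_t|^2+2MAt$. For $s\le t$, (A1) gives

$$\mathbb E|z_t-z_s|^2=\mathbb E|z_t|^2-\mathbb E|z_s|^2-2\,\mathbb E[z_s\cdot(z_t-z_s)]\le q(t)-q(s).$$

So $q$ is non-decreasing. Its increments $q_\ell=q(t_{\ell+1})-q(t_\ell)$ satisfy $\mathbb E\varsigma_\ell^2\le q_\ell$ and $\sum_\ell q_\ell\le M^2+2MAT$. By (2.10),

$$\sum_{\ell<p}\mathbb Ea_\ell^2\le64(M^2+2MAT)+M^2/p\le C.\tag{2.11}$$

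*Third Step.* For $s\in(t_\ell,t_{\ell+1}]$, write

$$v(s)-z_s=\big(b_\ell-\mathbb E[z_s\mid\mathcal G_{t_\ell}]\big)+\big(a_\ell\xi_\ell+\mathbb E[z_s\mid\mathcal G_{t_\ell}]-z_s\big).$$

By (2.10) and (A1), the first bracket has norm at most $(M+AT)/p$.

The second bracket is $\mathcal G_{t_{\ell+1}}$-measurable and centred given $\mathcal G_{t_\ell}$. Its integrals over different intervals are therefore orthogonal in $L^2$. Its second moment is at most $2D\,\mathbb Ea_\ell^2+2q_\ell$. The left side of (2.9) is thus at most

$$\frac{2T^2(M+AT)^2}{p^2}+\frac{2T^2}{p^2}\sum_{\ell<p}\big(2D\,\mathbb Ea_\ell^2+2q_\ell\big),$$

and (2.11) completes the proof. ∎

#### 2.2.3. Proof of the auxiliary statements

For a fixed $y$, write $\bar y(b,a)$ and $\varsigma(b,a)$ for its mean and standard deviation under $\gamma_{b,a}$. The next lemma shows that a small variance at one amplitude gives a contraction at the next amplitude.

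**Lemma 2.8.** *If $|b'-b|\le a$, then*

$$|\bar y(b',\rho a)-\bar y(b,a)|\le2\varsigma(b,a),\qquad\|\nabla_{b'}\bar y(b',\rho a)\|\le4\varsigma(b,a)/a.$$

*Proof.* Let $\gamma,\gamma'$ be the densities of $\gamma_{b,a},\gamma_{b',\rho a}$. Completing the square shows that $\gamma'^2/\gamma$ is $I_0$ times a Gaussian density, where

$$I_0=\Big(1-\frac1{4D}\Big)^{-D/2}\exp\Big(\frac{|b'-b|^2}{(2-\rho^2)a^2}\Big)\le\sqrt{4/3}\;e<4.$$

That density has covariance $\frac{\rho^2a^2}{2-\rho^2}I$ and mean $b'+\frac{\rho^2}{2-\rho^2}(b'-b)$. Under it, $(v-b')\cdot u$ has second moment at most $2\rho^2a^2$, for every unit vector $u$.

Put $y_0=y-\bar y(b,a)$. Then

$$\bar y(b',\rho a)-\bar y(b,a)=\int y_0\,\gamma'\,dv,\qquad\partial_u\bar y(b',\rho a)=\int y_0\,\frac{(v-b')\cdot u}{\rho^2a^2}\,\gamma'\,dv.$$

By the Cauchy–Schwarz inequality in $L^2(\gamma)$, these have norms at most $\varsigma\sqrt{I_0}$ and $\varsigma\sqrt{2I_0}/(\rho a)$. We conclude using $\rho^2\ge\frac12$. ∎

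*Proof of Lemma 2.7.* Since $\log(1/\rho)\ge1/(4\sqrt D)$, a run without restarts contains at most $\lceil4\sqrt D\log(2p)\rceil$ coolings. At most $\lceil\log_2p\rceil$ recentrings can occur in a row. So among any $K$ consecutive rounds, rule 1 or rule 4 is used. Rest is permanent. It therefore suffices to show that a run started from $(0,2M,M)$ never restarts.

Along such a run, $r\le a/2$. Initially the residual $|\bar y-b|$ is at most $M=r$. By Gaussian integration by parts, $\bar y(\cdot,2M)$ is $\frac12$-Lipschitz on $V$. Before the first cooling, each recentring thus at least halves the residual, and it halves $r$.

Now suppose a cooling occurs at $(b,a,r)$. Then $\varsigma<a/8$, and the new centre $b^+=\bar y(b,a)$ satisfies $|b^+-b|\le a/2$. The closed ball $\mathcal B$ with centre $b^+$ and radius $a/4$ lies within distance $a$ of $b$. By Lemma 2.8, $\bar y(\cdot,\rho a)$ maps $\mathcal B$ into itself and is $\frac12$-Lipschitz there.

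The new residual is therefore at most $a/4\le\rho a/2$, which is the new tolerance. Until the next cooling, the centre stays in $\mathcal B$, and each recentring again at least halves the residual. So the residual never exceeds the tolerance. ∎

### 2.3. Exploitation versus exploration

Return to (1.1)–(1.2) with $\varepsilon=0$. Take $V=\mathbb R^d$, $\mathcal G_t=\mathcal F_t^W$ and

$$\xi_\ell=-\sqrt{p/T}\,(W_{t_{\ell+1}}-W_{t_\ell}).$$

During exploration the population plays $-\eta_tX_t-v(t)$. This is the piecewise constant randomization of [5, §2.2], with intensity $a_\ell\sqrt{T/p}$. The environment and the response are

$$\dot m^v_t=-\eta_tm^v_t-v(t),\qquad m^v_0=\mathbb EX_0,\qquad z_t=\mathbb E[\Psi_t(m^v)\mid\mathcal F_t^W].$$

By Lemma 2.1, $z$ is the intercept of the best response to $m^v$.

**Theorem 2.9.** *The best response $\alpha_t=-\eta_tX_t-z_t$ computed in any round $n\ge2Kp$ satisfies $\operatorname{Expl}(\alpha)\le Cd/p^2$. If $p\ge2$ is the largest integer with $2Kp\le n$, then*

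$$\operatorname{Expl}(\alpha)\le C\,\frac{d^2\log^4n}{n^2}.$$

*The constant $C$ depends only on $M,L,T,\|Q\|,\|R\|$.*

*Proof.* We have $\|\eta_t\|\le\bar\eta:=\|R\|^2+T\|Q\|^2$. The formula for $\partial_t\Psi_t$ gives (A1) with $A=\bar\eta M+M/T$.

The variable $\Psi_{t_{\ell+1}}(m^v)$ is a fixed continuous function of $(v_0,\dots,v_{p-1})$. Integrating out $v_{\ell+1},\dots,v_{p-1}$ against the Gaussian kernels of the plan gives (A2).

Let $U_t=\int_0^t(v(s)-z_s)\,ds$. The mean generated by $\alpha$ solves $\dot{\hat m}=-\eta\hat m-z$. Integration by parts gives

$$\hat m_t-m_t^v=U_t-\int_0^t\Phi(t,s)\eta_sU_s\,ds.$$

By Theorem 2.6, $\sup_t\mathbb E|\hat m_t-m^v_t|^2\le Cd/p^2$.

Let $\hat z_t=\mathbb E[\Psi_t(\hat m)\mid\mathcal F^W_t]$. Lemma 2.1 and (1.4) give

$$\operatorname{Expl}(\alpha)=\tfrac12\,\mathbb E\int_0^T|\hat z_t-z_t|^2dt\le\tfrac12TL^2\sup_t\mathbb E|\hat m_t-m_t^v|^2.\tag{2.12}$$

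This is the first bound. Since $K\le C\sqrt d\log^2p$, the largest admissible $p$ is at least a constant times $n/(\sqrt d\log^2n)$. The second bound follows. ∎

**Remark 2.10.** The same argument improves the guarantee for constant intensity. Under $\mathbb P^n$, play $-\eta X-H^{n+1}$ without common noise, and call the resulting mean $\hat m$. Comparing its equation with that of $m$ gives

$$\|\hat m_t-\bar m^n_t\|_{L^2(\mathbb P^n)}\le\varepsilon\sqrt{dT}+(1+T)(\operatorname{err}_n+\operatorname{err}_{n+1}).$$

Take $\varpi_k=k$ and $\varepsilon^2=C'/n$ with $C'$ large. As in (2.12), the exploitability under $\mathbb P^n$ is $O(d/n)$.

## 3. Beyond the linear-quadratic model

### 3.1. Presentation of the model and main statement

On the torus $\mathbb T^d$, consider

$$dX_t=\alpha_t\,dt+\sqrt2\,dB_t,\qquad J(\alpha;\mu)=\mathbb E\Big[g(X_T,\mu_T)+\int_0^T\big(f(X_t,\mu_t)+\tfrac12|\alpha_t|^2\big)dt\Big],$$

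where $\mu$ is a flow of probability measures. We assume that $f(\cdot,\mu)$ and $g(\cdot,\mu)$ are bounded in every $C^k$, uniformly in $\mu$. We also assume that they are Lipschitz in $\mu$, from the Wasserstein distance $\mathcal W_1$ to $C^1$. No monotonicity, potential structure or smallness is required.

Let $V$ be the space of real vector fields with Fourier frequencies in $\{-N,\dots,N\}^d$, with the $L^2$ norm. Then $D=d(2N+1)^d$. Let $\pi$ be the orthogonal projection onto $V$.

The signals $\xi_\ell$ are independent of each other and of $(X_0,B)$. Every player observes $\mathcal G_t=\sigma(\xi_\ell:t_\ell<t)$. Exploitability is defined as in (1.3), with $\hat m_t$ replaced by the conditional law $\hat\mu_t$ of $X_t$ given the signals.

**Theorem 3.1.** *For every $\lambda<2$ and all large $n$, one can choose $p$ and $N$ so that the scheme of §2.2, run for $n$ rounds, returns a control $\alpha$ with $\operatorname{Expl}(\alpha)\le C_\lambda n^{-\lambda}$. The constant depends only on $\lambda$ and the data.*

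### 3.2. Proof of Theorem 3.1

The following description of best responses is proved in §3.3.

**Lemma 3.2.** *For every continuous $(\mathcal G_t)$-adapted flow $\mu$, there is an adapted random field $u$ such that:*

1. *$J(\alpha;\mu)-\inf_\beta J(\beta;\mu)=\frac12\mathbb E\int_0^T|\alpha_t+\nabla u_t(X_t)|^2dt$;*
2. *$\|u_t\|_{C^k}\le C_k$ for all $k$, and $\|\mathbb E[\nabla u_t\mid\mathcal G_s]-\nabla u_s\|_\infty\le C(t-s)$ for $s\le t$;*
3. *if $\hat u$ corresponds to $\hat\mu$, then $\sup_t\mathbb E\|\nabla u_t-\nabla\hat u_t\|_\infty^2\le C\sup_t\mathbb E\,\mathcal W_1(\mu_t,\hat\mu_t)^2$.*

*The constants do not depend on the flows, on $p$, or on $N$.*

*First Step.* Given a plan, let

$$dX^v_t=-v(t)(X^v_t)\,dt+\sqrt2\,dB_t,\qquad X^v_0=X_0.$$

Let $\mu_t$ be the conditional law of $X_t^v$ given the signals, and let $u$ be the associated field. Define the response by $z_t=\pi\nabla u_t$.

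Assertion 2 of Lemma 3.2 gives (A1), with $M$ and $A$ independent of $p$ and $N$. The construction in §3.3 gives (A2): it obtains $u_{t_{\ell+1}}$ from fixed operations and from integrations over $v_{\ell+1},\dots,v_{p-1}$ only.

After $2Kp$ rounds, $U_t=\int_0^t(v(s)-z_s)\,ds$ therefore satisfies

$$\sup_t\mathbb E|U_t|^2\le CN^d/p^2.\tag{3.1}$$

The scheme returns $\alpha_t=-\nabla u_t(X_t)$.

*Second Step.* Drive $X$ and $X^v$ by the same $(X_0,B)$, and lift both to $\mathbb R^d$. Then

$$X_t-X^v_t=\int_0^t\big(\nabla u_s(X^v_s)-\nabla u_s(X_s)\big)ds+\int_0^t(z_s-\nabla u_s)(X_s^v)\,ds+\mathcal I_t,\tag{3.2}$$

where $\mathcal I_t=\int_0^t(v(s)-z_s)(X^v_s)\,ds$. Uniform smoothness of $u$ gives $\|z_s-\nabla u_s\|_\infty\le C_kN^{-k}$ for every $k$. Conditionally on the signals, Itô's formula gives

$$\mathcal I_t=U_t(X^v_t)-\int_0^t\big(\Delta U_s-\nabla U_s\,v(s)\big)(X_s^v)\,ds-\sqrt2\int_0^t\nabla U_s(X^v_s)\,dB_s.$$

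Let $\Omega_p=\{\max_\ell|\xi_\ell|^2\le2D+12\log p\}$. Since $\mathbb Ee^{|\xi_\ell|^2/4}=2^{D/2}$, we have $\mathbb P(\Omega_p^c)\le p^{-2}$. On $\Omega_p$, $|v(s)|^2\le CN^d\log p$.

For $\phi\in V$ and $j\le2$, we have $\|\phi\|_{C^j}\le CN^{j+d/2}|\phi|$. The event $\Omega_p$ depends only on the signals, so the Itô isometry applies on it. With (3.1), we get

$$\mathbb E\big[\mathbf 1_{\Omega_p}|\mathcal I_t|^2\big]\le CN^{4d+4}p^{-2}\log p.$$

*Third Step.* Apply Gronwall's lemma to (3.2) on $\Omega_p$. On its complement, bound $\mathcal W_1$ by the diameter of the torus. This gives

$$\sup_t\mathbb E\,\mathcal W_1(\mu_t,\hat\mu_t)^2\le C_kN^{-2k}+CN^{4d+4}p^{-2}\log p.$$

By assertions 1 and 3 of Lemma 3.2, $\operatorname{Expl}(\alpha)$ satisfies a bound of the same form. With $N=\lceil p^{1/k}\rceil$,

$$\operatorname{Expl}(\alpha)\le C_k\,p^{-2+(4d+4)/k}\log p,\qquad 2Kp\le C\,p^{1+d/(2k)}\log^2p.$$

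Choose $k$ large in terms of $\lambda$ and $d$, and then take the largest $p$ with $2Kp\le n$. ∎

### 3.3. Proof of Lemma 3.2

We construct $u$ backwards from $u_T=g(\cdot,\mu_T)$. The filtration is constant on $(t_\ell,t_{\ell+1}]$. On this interval, solve pathwise

$$\partial_tu+\Delta u-\tfrac12|\nabla u|^2+f(\cdot,\mu_t)=0,\tag{3.3}$$

and then set $u_{t_\ell}=\mathbb E[u_{t_\ell+}\mid\mathcal G_{t_\ell}]$. The substitution $e^{-u/2}$ makes (3.3) linear. So the solution is classical, and $c_k(t)=\operatorname{ess\,sup}\|u_t\|_{C^k}$ is bounded in $t$ for every $k$.

Itô's formula gives

$$J(\alpha;\mu)=\mathbb E\,u_0(X_0)+\tfrac12\,\mathbb E\int_0^T|\alpha_t+\nabla u_t(X_t)|^2dt.$$

The jumps of $u$ contribute nothing, because $\xi_\ell$ is independent of $\mathcal G_{t_\ell}\vee\sigma(X_{t_\ell})$. This proves assertion 1.

Apply the maximum principle to (3.3) and to its first spatial derivatives. Conditional expectations do not increase uniform bounds, so $c_1\le C$ independently of $p$. For higher derivatives, use

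$$u_t=\mathbb E\Big[e^{(T-t)\Delta}g(\cdot,\mu_T)+\int_t^Te^{(s-t)\Delta}\big(f(\cdot,\mu_s)-\tfrac12|\nabla u_s|^2\big)ds\,\Big|\,\mathcal G_t\Big].\tag{3.4}$$

The heat semigroup gains one derivative at a cost $C(s-t)^{-1/2}$. By the Leibniz rule, for $k\ge2$,

$$c_k(t)\le C_k+C_k\int_t^T\frac{c_1(s)c_k(s)+c_{k-1}(s)^2}{\sqrt{s-t}}\,ds.$$

We use the singular Gronwall lemma [6, Lemma 7.1.1]: if a bounded $w\ge0$ satisfies $w(t)\le a+b\int_t^T(s-t)^{-1/2}w(s)\,ds$, then $w\le C(b,T)\,a$. Induction on $k$ now gives uniform bounds on every $c_k$.

By (3.3), $\partial_t\nabla u$ is then uniformly bounded between grid dates. The jumps are conditionally centred, so assertion 2 follows.

Finally, subtract the formulas (3.4) for $u$ and $\hat u$, and differentiate in space. The function $w(t)=(\mathbb E\|\nabla u_t-\nabla\hat u_t\|_\infty^2)^{1/2}$ satisfies

$$w(t)\le C\sup_s\big(\mathbb E\,\mathcal W_1(\mu_s,\hat\mu_s)^2\big)^{1/2}+C\int_t^T\frac{w(s)}{\sqrt{s-t}}\,ds.$$

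The same Gronwall lemma gives assertion 3. ∎

**Remark 3.3.** The controls in Theorems 2.9 and 3.1 depend on a public signal. They approximate equilibria with a random flow, in the spirit of the weak solutions of Carmona, Delarue and Lacker [2] and Lacker [8]. We do not claim that they approach a deterministic equilibrium.
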